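# Smallest Executable Symbolic Models for Unknown Fully Actuated Euler–Lagrange Systems: A Threshold at Slowdown $2^{1/4}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbolic control of an unknown Euler–Lagrange system can be carried out on a grid in configuration space alone, at the cost of slow motion. We determine how large a symbolic model must be to recover the lost speed. The system is fully actuated, has $n\ge2$ degrees of freedom, and is known only through Euclidean bounds. It moves from rest to rest in a box large enough for it to reach its speed limit. We consider finite, task-independent models in which every run is executable and which reproduce every guaranteed motion within distance $\lambda$, at most $\rho$ times more slowly.

Fix the bounds and $\rho$, and let $\lambda\to0$. For $1<\rho<2^{1/4}$, the smallest such model has size $\Theta(\lambda^{-(3n-1)/2})$. For $\rho>2^{1/4}$, its size is $\Theta(\lambda^{-(3n-2)/2})$ if $n\ge3$ and $\Theta(\lambda^{-2}\log(1/\lambda))$ if $n=2$. The lower bounds use no complexity assumption.

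For finite-horizon tasks on a static grid map, we also give a planner that is $(1+\varepsilon)$-time-optimal relative to motions with clearance $\lambda$ and uses $\tilde O(\lambda^{-(3n-2)/2})$ operations. For small $\varepsilon$, this is polynomially less than the size of any executable model with the same slowdown. In the plane it is nearly linear in the size of the map. A closed-form, model-free feedback executes the plan within the torque limit.

## 1 Introduction

Symbolic control replaces a dynamical system by a finite transition system, solves a temporal logic task on it, and refines the solution [2, 3]. For a mechanical system, the usual construction discretizes both positions and velocities. A cheaper approach plans for a single integrator and keeps the true system near the plan [4]. Das, Sawarkar and Jagtap [1] developed this approach for unknown Euler–Lagrange (EL) systems with bounded torque. They confine the configuration to a moving ball of radius $\lambda$, called a Virtual Confinement Zone (VCZ), and abstract only its center.

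The saving costs speed. If $a$ is the available acceleration, the feasibility conditions of [1] limit the center to a speed of order $\sqrt{a\lambda}$. Small margins therefore force slow motion even in open space, and [1] proposes variable-speed VCZ motion as future work. This raises a question about abstraction in general: **how many symbolic transitions does speed require?**

Earlier work does not settle this question. Kinodynamic approximation algorithms search position–velocity lattices [5, 6, 7] or nonuniform versions of them [8]. A uniform lattice with position step $\lambda$ and velocity step $\sqrt{a\lambda}$ has order $\lambda^{-3n/2}$ states, whereas the VCZ grid has order $\lambda^{-n}$. Delimpaltadakis and Gleizer [9] prove size–accuracy lower bounds for abstractions, but for autonomous systems and average error. Beamlet networks [10, 11] approximate smooth curves economically, but do not schedule motion along them.

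We answer the question for finite models in which every run is executable (Definition 2.2), for rest-to-rest motion under Euclidean bounds. The contributions are as follows.

1. In Section 3, we construct a model that records direction finely and speed coarsely. It achieves every slowdown above $2^{1/4}$. Adding one counter to its states achieves every slowdown above $1$.
2. In Section 4, we prove matching lower bounds. In particular, the counter's cost is unavoidable below $2^{1/4}$, so the optimal size exponent jumps there by $1/2$. For $n\ge3$, we also determine the trade-off for large slowdowns, down to the speed of the VCZ.
3. In Section 5, we solve finite-horizon tasks on static maps within a factor $1+\varepsilon$ of the optimal time at clearance $\lambda$, without enumerating the counter. We then execute the plan on the unknown system.

Several tools are borrowed. Our chords are beamlets with a good-continuation rule, as in [10, 11]. Splicing runs is the fooling-set method of automata theory. Lemma D.1 is a nondeterministic version of the lower bound for approximate counting [12, 13], and uses the same potential-function idea. The segment tables follow the multiscale line integration of [14], and the feedback is a standard boundary-layer law [15].

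## 2 Preliminaries and Problem Formulation

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean, and $\mathcal B(z,r)$ is a closed ball. A *matching* of two curves is a pair of continuous, nondecreasing, surjective reparametrizations over a common interval. The Fréchet distance $d_F$ is the infimum, over matchings, of the largest distance between matched points. We write $A\lesssim B$ for $A=O(B)$, and $A\asymp B$ for $A=\Theta(B)$. Constants depend only on $n$ unless stated otherwise. The symbol $\tilde O$ hides logarithmic factors.

### 2.2 System Definition

Consider the fully actuated system

$$M(x)\ddot x+V(x,\dot x)+G(x)=\tau+d(t),\qquad \|\tau\|\le\bar\tau,\quad \|\dot x\|\le\bar v, \tag{1}$$

with $x\in\mathbb R^n$, $n\ge2$, and workspace $X=[0,R]^n$.

**Assumption 1.** The matrix $M$ is symmetric and $C^1$, the maps $V,G$ are locally Lipschitz, and $d$ is measurable. All are unknown. Whenever $\|\dot x\|\le\bar v$, they satisfy the known bounds

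$$0\prec\underline mI\preceq M\preceq\overline mI,\qquad \|\dot M\|\le m_1,\qquad \|d-V-G\|\le b<\bar\tau .$$

These bounds are Euclidean, whereas those of [1] are componentwise. Put $a=(\bar\tau-b)/\overline m$.

**Definition 2.1 (Motion).** A *motion* of duration $T$ is a curve $\xi:[0,T]\to\mathbb R^n$ with Lipschitz derivative such that $\|\dot\xi\|\le\bar v$, $\|\ddot\xi\|\le a$ almost everywhere, and $\dot\xi(0)=\dot\xi(T)=0$. We extend it by constants outside $[0,T]$.

Motions describe what can be guaranteed under Assumption 1. Every admissible plant can follow every motion after an arbitrarily small slowdown (Theorem 5.2). Conversely, the admissible plant with $M=\overline mI$, $V=G=0$ and $d=-(b/\bar\tau)\tau$ has $\|\ddot x\|\le a$ under every controller.

### 2.3 Problem Formulation and Schematic of Solution

Fix a margin $\lambda>0$, and put

$$L=\frac R\lambda,\qquad K=\frac{\bar v}{\sqrt{a\lambda}} .$$

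We assume throughout that $1\le K\le\sqrt L$. The upper bound says that the speed limit can be reached inside $X$.

**Definition 2.2 (Symbolic model).** A *symbolic model* is a finite directed multigraph with initial and final states. Each state has a position in $\mathbb R^n$. Each transition $e$ has a duration $h_e>0$ and a continuous curve $\gamma_e:[0,h_e]\to\mathbb R^n$ joining the positions of its endpoints. The *size* is the number of transitions. A *run* is a nonempty path from an initial to a final state. Its *trace* $\gamma:[0,H]\to\mathbb R^n$ is the concatenation of its curves.

- The model is *executable* if every run admits a motion $\xi:[0,T]\to\mathbb R^n$ and a nondecreasing 1-Lipschitz surjection $\psi:[0,H]\to[0,T]$ with $\|\xi(\psi(t))-\gamma(t)\|\le\lambda$ for all $t$.
- The model has *slowdown* $\rho$ if every motion in $X$ of duration $T\ge\sqrt{\lambda/a}$ is within Fréchet distance $\lambda$ of a trace with $H\le\rho T$.

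Thus every run can be followed at least as fast as it promises, and no route through the workspace is lost. The definition imposes no grid, sampling period or virtual dynamics. It covers slow single-integrator lattices, position–velocity lattices and libraries of motion primitives.

**Problem.** Determine the least size $N(\rho)$ of an executable model with slowdown $\rho$.

The solution has two parts. At speed $k\sqrt{a\lambda}$, a model must know its direction to within about $1/k$. It needs its position along the path only to within $k\lambda$, and its speed only up to a small relative error. This suggests $L^nk^{n-2}$ transitions for each dyadic $k$.

Such a model cannot remember how often it has used its acceleration for turning. It must allow for full tangential and full normal acceleration together. Their combined norm is $\sqrt2\,a$, which costs a factor $2^{1/4}$ in time. Avoiding this loss requires a counter with order $k$ values.

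**Example 1.** Take a three-joint manipulator with $R=a=\bar v=1$. Then $L=\lambda^{-1}$ and $K=\lambda^{-1/2}$. The VCZ grid has order $\lambda^{-3}$ states and needs time of order at least $\lambda^{-1/2}$ to cross $X$. The uniform position–velocity lattice has order $\lambda^{-9/2}$ states.

## 3 Symbolic Model for a Fast VCZ

Fix a small negative power of two $\delta$. Choose units in which $a=1$ and $\lambda=\delta^{-8}$, so that $\bar v=K\delta^{-4}$.

To treat all speeds alike, we append two virtual coordinates, which will move on a circle at constant speed. Let $\pi:\mathbb R^{n+2}\to\mathbb R^n$ discard them, and put

$$\mathbb X=[-1,R+1]^n\times[-5\delta^{-8},5\delta^{-8}]^2 .$$

### 3.1 Chords

For $\|U\|\ge\delta^{-3}$, let the *scale* $\ell(U)$ be the largest power of two not exceeding $\delta^3\|U\|$. A *chord* is a pair $(P,U)$ such that:

- $P$ and $P+U$ lie in $\mathbb X\cap\delta^2\mathbb Z^{n+2}$;
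- $\delta^{-3}\le\|U\|\le(1+\delta)\bar v$;
- for each endpoint $Z\in\{P,P+U\}$, some coordinate $i$ satisfies $|U_i|\ge\|U\|/(2\sqrt{n+2})$ and $Z_i\in\ell(U)\mathbb Z$.

A chord $(P',U')$ *follows* $(P,U)$ if

$$P'=P+U,\qquad \|U'-U\|\le\delta^2\|U\|,\qquad \nu:=\operatorname{dist}(U',\mathbb RU)\le1+\delta. \tag{2}$$

The *gain* $g$ of this step is the least nonnegative multiple of $\delta$ with $g^2+\nu^2\ge(1+\delta)^2$. It measures the acceleration left over after turning. The step carries the curve

$$\Gamma(r)=P+\tfrac12U+rU+\tfrac12r^2(U'-U),\qquad 0\le r\le1. \tag{3}$$

Consecutive curves join to form a $C^1$ quadratic spline.

### 3.2 Markers and Transitions

The *marker* of a chord $(P,U)$ is the pair $(\bar P,\bar U)$ obtained by rounding $P$ to $\ell(U)^2\mathbb Z^{n+2}$ and $U$ to $\ell(U)\mathbb Z^{n+2}$. A marker has a speed and a clock:

$$\sigma=\lceil\|\bar U\|\rceil,\qquad \operatorname{cl}(Z)=(Z-\bar P)^\top\bar U/\sigma^2 .$$

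The clock estimates elapsed time from position, so steps need not be counted. A chord $(P,U)$ is *compatible* with a marker if

$$\|U-\bar U\|\le(1+5\delta)\delta\sigma,\qquad \|P-\bar P\|\le\sigma^2. \tag{4}$$

We define a graph $\Sigma$ as follows.

- A state is a chord $(P,U)$ together with a compatible marker for which $\operatorname{cl}(P)<\delta\sigma$. Its position is $\pi(P+U/2)$.
- A transition passes to a following chord $(P',U')$ that is compatible with the current marker. If $\operatorname{cl}(P')<\delta\sigma$, the marker is kept. Otherwise the transition is *closing*, and the marker is replaced by that of $(P',U')$.
- A state is final if $\pi U=0$. It is initial if, in addition, it carries the marker of its own chord.

Closing transitions cut a run into *complete blocks*, followed by one incomplete block that may be empty. The *credit* of a block is the sum of its gains. A complete block with marker speed $\sigma$ and last chord $(P',U')$ is *paid* if

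$$\text{credit}\ \ge\ \big|\|U'\|-\sigma\big|-\delta^2\sigma. \tag{5}$$

The graph $\Sigma^+$ also stores the credit of the current block, a multiple of $\delta$ in $[0,2\delta\sigma]$. The credit starts at zero in each block, and a closing transition is allowed only when (5) holds.

**Lemma 3.1 (Execution).** For small $\delta$, the spline of any run of $\Sigma$ can be traversed so that:

- the spline parameter advances at rate $1+O(\delta)$;
- the speed is at most $(1+\delta)\bar v$, and is $(1+O(\delta))\sigma$ on a block with marker speed $\sigma$;
- the acceleration is at most $\sqrt2+O(\delta)$ on unpaid complete blocks, and at most $1+O(\delta)$ elsewhere.

**Lemma 3.2 (Shadowing).** For small $\delta$, every motion $\xi$ in $X$ of duration $T$ is within Fréchet distance $O(1)$ of the projected spline of a run of $\Sigma$. This run starts within distance $1$ of $\xi(0)$, has at most $T+4$ transitions, and has all its complete blocks paid.

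**Theorem 3.3.** With constants depending only on $n$ and $\rho$,

$$N(\rho)\lesssim L^nK^{n-1}\quad(\rho>1),\qquad N(\rho)\lesssim L^n\sum_{0\le j\le\log_2K}2^{j(n-2)}\quad(\rho>2^{1/4}).$$

**Proof.** See Appendix A for both lemmas and the theorem. ∎

## 4 Efficiency vs Model Size

The next two results apply to every model allowed by Definition 2.2. The first says that a fast model must remember its direction.

**Theorem 4.1.** For every $\rho\ge1$, we have $N(\rho)\gtrsim L^n\max(1,K/\rho)^{n-2}$. If $n=2$, then also $N(\rho)\gtrsim L^2\log(2K)$, with a constant depending on $\rho$.

**Proof.** See Appendices B and C. ∎

The second says that, below the threshold, it must also count.

**Theorem 4.2.** If $1<\rho<2^{1/4}$, then $N(\rho)\gtrsim L^nK^{n-1}$, with a constant depending only on $n$ and $\rho$.

**Proof.** See Appendices B and D. ∎

The proof uses nearly straight routes with occasional small bumps. If the bumps are rare, the route can be traversed almost as fast as a straight line. A small model must confuse some such route with one that has bumps almost everywhere. Since all its runs are executable, it can promise only the speed attainable on the latter.

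The following theorem summarizes the solution.

**Theorem 4.3 (Main result).** Let $n\ge2$ and $1\le K\le\sqrt L$. For fixed $\rho$,

$$N(\rho)\asymp\begin{cases}L^nK^{n-1},&1<\rho<2^{1/4},\\ L^nK^{n-2},&\rho>2^{1/4},\ n\ge3,\\ L^2\log(2K),&\rho>2^{1/4},\ n=2,\end{cases}$$

with constants depending only on $n$ and $\rho$. Moreover, for $n\ge3$ and $2\le\rho\le K$,

$$N(\rho)\asymp L^n(K/\rho)^{n-2}, \tag{6}$$

with constants depending only on $n$.

**Proof.** Only the upper bound in (6) remains. Apply Theorem 3.3 with slowdown $2$ and speed limit $2\bar v/\rho$. Every motion obeys this limit after being slowed by the factor $\rho/2$. ∎

**Example 1 (continued).** A model allowed to be 19% slower than optimal needs order $\lambda^{-7/2}$ transitions. A model allowed to be only 18% slower needs order $\lambda^{-4}$. By (6), a model of the VCZ's size $O(\lambda^{-3})$ must have slowdown of order at least $\lambda^{-1/2}$, whatever virtual dynamics it uses.

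## 5 Controller Synthesis and Confinement

### 5.1 Modification of Specification

A *task* $\phi$ is a finite directed graph with initial and accepting vertices. Each vertex $i$ carries a static region $F^i\subset X$, given as a union of closed cubes of the grid of side $\lambda$.

A curve satisfies $\phi$ if its domain can be cut into consecutive closed intervals, possibly single points, labelled by a path from an initial to an accepting vertex, with the curve in $F^i$ on each interval labelled $i$. This includes finite sequences of reach-avoid-stay tasks.

As in [1, 4], the modified task $\phi_c$ replaces $F^i$ by $\{z:\mathcal B(z,c)\subset F^i\}$. A curve matched within distance $r$ to one satisfying $\phi_{c+r}$ satisfies $\phi_c$.

### 5.2 Planning Without Enumerating the Counter

More credit is always better. A search can therefore keep credit as a numerical label, instead of visiting all its values as separate states.

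**Theorem 5.1.** Fix $n\ge2$, $\varepsilon>0$ and the number of task vertices, and let $1\le K\le\sqrt L$. There is an algorithm that, given $\phi$ and $x_0$, uses $L^nK^{n-2}\operatorname{polylog}(2L)$ arithmetic operations and has the following guarantee. If some motion from $x_0$ of duration $T\ge\sqrt{\lambda/a}$ satisfies $\phi_\lambda$, it returns a description of a motion from $x_0$ that satisfies $\phi_{\lambda/2}$ and has duration at most $(1+\varepsilon)T$.

**Proof.** See Appendix E. ∎

### 5.3 Controller Design

**Theorem 5.2.** Let Assumption 1 hold. Let $\xi$ be a motion slowed by a factor $1+\varepsilon$, and let $x(0)=\xi(0)$ and $\dot x(0)=0$. Fix $k>0$. There is $r>0$, depending only on $k,\varepsilon,\lambda$ and the known bounds, such that the feedback

$$\tau=-\bar\tau\,\frac{s}{\max(\|s\|,r)},\qquad s=\dot x-\dot\xi+k(x-\xi), \tag{7}$$

ensures $\|x-\xi\|\le\lambda/2$, $\|\dot x\|\le\bar v$ and $\|\tau\|\le\bar\tau$ for all $t\ge0$. In particular, using the plan of Theorem 5.1, every admissible plant satisfies $\phi$ in continuous time by time $(1+\varepsilon)^2T$.

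**Proof.** See Appendix F. ∎

## 6 Comparison and Discussion

The table gives orders of growth as $\lambda\to0$, with $R,a,\bar v$ fixed and $\bar v^2\le aR$.

| Construction | Slowdown | $n=2$ | $n\ge3$ |
|---|---|---|---|
| VCZ grid [1] | $\gtrsim\lambda^{-1/2}$ | $\lambda^{-2}$ | $\lambda^{-n}$ |
| Smallest executable model | fixed, above $2^{1/4}$ | $\lambda^{-2}\log(1/\lambda)$ | $\lambda^{-(3n-2)/2}$ |
| Smallest executable model | fixed, in $(1,2^{1/4})$ | $\lambda^{-5/2}$ | $\lambda^{-(3n-1)/2}$ |
| Uniform position–velocity lattice | $1+\varepsilon$ | $\lambda^{-3}$ | $\lambda^{-3n/2}$ |
| Planner of Theorem 5.1 (operations) | $1+\varepsilon$ | $\tilde O(\lambda^{-2})$ | $\tilde O(\lambda^{-(3n-2)/2})$ |

In the plane, bounded slowdown costs only a logarithmic factor over the VCZ grid. From three dimensions on, it costs a power of $1/\lambda$. The planner does not contradict Theorem 4.2, because it uses the given task to discard most counter values.

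The bounds of [5–8] are stated mainly in terms of $\varepsilon$ and polyhedral obstacle complexity. Our improvement over the uniform lattice concerns $\lambda$ at fixed $\varepsilon$.

## 7 Limitations and Future Work

The lower bounds count explicit transitions in task-independent models whose runs are all executable. They do not cover abstractions with adversarial nondeterminism, such as general feedback refinement models [3], or compressed representations of a transition relation.

The value $2^{1/4}$ is proved for a Euclidean acceleration bound. Other acceleration sets, and the critical case $\rho=2^{1/4}$, remain open. The constants in the constructions are large, and we make no claim about practical running time. Moving obstacles and underactuated systems are not treated.

## 8 Conclusion

For rest-to-rest motion under Euclidean bounds, we determined the optimal size of an executable symbolic model at every fixed slowdown $\rho>1$ other than $2^{1/4}$. Bounded slowdown requires memory of direction. Slowdown below $2^{1/4}$ also requires a counter, which raises the size exponent by $1/2$. A task-specific search avoids this second cost, and a model-free feedback transfers its guarantee to the unknown EL system.

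# Appendix

## A Proofs for Section 3

### A.1 Length of a Block

At the first chord $(P,U)$ of a block,

$$\|U-\bar U\|=O(\delta^3\sigma),\qquad \|U\|=\sigma+O(\delta^3\sigma),\qquad \operatorname{cl}(P)=O(\delta^6\sigma).$$

By (4), each step increases the clock by a number in $[1-2\delta,1+2\delta]$. Also $\delta\sigma\ge\delta^{-2}/2$. Hence the number $J$ of transitions in a block satisfies

$$J\le(1+3\delta)\delta\sigma,\qquad\text{and}\qquad J\ge(1-3\delta)\delta\sigma\ \text{ if the block is complete.} \tag{8}$$

Every step has $g^2+\nu^2\le(1+2\delta)^2$. In particular, the credit never exceeds $2\delta\sigma$.

### A.2 Proof of Lemma 3.1

Index the chords by $j$, and parametrize the spline so that $\Gamma'(j)=U_j$. We prescribe the speed $w$ as a continuous function of the parameter, with slope $c_j$ on $[j,j+1]$. At block boundaries, set $w(j)=\|U_j\|$.

On a complete block, (4) and (8) show that the required change $\Delta$ of $w$ satisfies $|\Delta|\le(1+O(\delta))J$. Choose the slopes as follows.

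- On an unpaid block, take $c_j=\Delta/J$.
- On a paid block, (5) gives $|\Delta|\le\sum g_j+2\delta^2\sigma\le\sum(g_j+3\delta)$. Take slopes of one sign, with sum $\Delta$ and $|c_j|\le g_j+3\delta$.
- On the incomplete block, take $c_j=0$.

Then $w\le(1+\delta)\bar v$, and both $w$ and $\|\Gamma'\|$ equal $(1+O(\delta))\sigma$ on each block. The parameter therefore advances at rate $w/\|\Gamma'\|=1+O(\delta)$.

The tangential acceleration is $c_jw/\|\Gamma'\|=(1+O(\delta))c_j$. The normal acceleration is

$$\frac{w^2\|\Gamma'\wedge\Gamma''\|}{\|\Gamma'\|^3}=\frac{w^2\|U_j\|\nu_j}{\|\Gamma'\|^3}=(1+O(\delta))\nu_j .$$

Finally, $(c_j^2+\nu_j^2)^{1/2}$ is at most $\sqrt2+O(\delta)$ on unpaid blocks and at most $1+O(\delta)$ on the others. ∎

### A.3 Proof of Lemma 3.2

Append to $\xi$ a circular motion of radius $4\delta^{-8}$ and speed $2\delta^{-3}$, centered at the origin. The resulting curve $Y$ satisfies

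$$\|\ddot Y\|\le1+\delta^2,\qquad 2\delta^{-3}\le\|\dot Y\|\le(1+2\delta^2)\bar v .$$

**Chords.** For each integer $j$, choose a coordinate $i$ in which $|\dot Y_i(j)|$ is largest. There is a time $t_j=j+O(\delta^3)$ with $Y_i(t_j)\in2\ell(\dot Y(j))\mathbb Z$. Round $Y(t_j)$ down to $\delta^2\mathbb Z^{n+2}$ to obtain $P_j$. This leaves coordinate $i$ unchanged.

Put $U_j=P_{j+1}-P_j$ and $D_j=Y(j+1)-Y(j)$. We have $P_j=Y(j)+(t_j-j)\dot Y(j)+O(\delta^2)$, and both $\dot Y(j)$ and $\dot Y(j+1)$ equal $D_j+O(1)$. Therefore

$$U_j=\alpha_jD_j+O(\delta^2),\qquad \alpha_j=t_{j+1}-t_j=1+O(\delta^3). \tag{9}$$

Thus $U_j$ agrees with $\dot Y(j)$ and $\dot Y(j+1)$ up to relative error $O(\delta^3)$. In particular, $\ell(U_j)$ divides both $2\ell(\dot Y(j))$ and $2\ell(\dot Y(j+1))$. It follows that $(P_j,U_j)$ is a chord and that $\|U_{j+1}-U_j\|\le\delta^2\|U_j\|$.

**Gains.** Let $A_j=D_{j+1}-D_j$, so that $\|A_j\|\le1+\delta^2$. By (9),

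$$U_{j+1}-(\alpha_{j+1}/\alpha_j)U_j=A_j+O(\delta^2).$$

Hence $\nu_j$ is, up to $O(\delta^2)$, the norm of the component of $A_j$ normal to $U_j$. Since $\|D_j\|\ge\delta^{-3}$, the tangential component is $\|D_{j+1}\|-\|D_j\|+O(\delta^3)$. For small $\delta$ we obtain

$$\nu_j^2+(\|D_{j+1}\|-\|D_j\|)^2\le(1+\delta)^2 .$$

This proves (2), and shows that $g_j\ge\big|\|D_{j+1}\|-\|D_j\|\big|$.

**Blocks.** Suppose a block starts at $j_0$ and is still open at chord $j-1$. The clock estimate of A.1 gives $j-j_0\le(1+3\delta)\delta\sigma$. Consequently

$$\|U_j-\bar U\|\le(1+\delta^2)(j-j_0)+O(\delta^3\sigma)\le(1+5\delta)\delta\sigma,$$

and $\|P_j-\bar P\|=O(\delta\sigma^2)$. So (4) holds by induction. If the block closes at $j_1$, its credit is at least

$$\big|\|D_{j_1}\|-\|D_{j_0}\|\big|=\big|\|U_{j_1}\|-\sigma\big|+O(\delta^3\sigma).$$

The block is therefore paid.

**The run.** Use the chords $-2\le j\le\lceil T\rceil+1$. The first and last have $\pi U_j=0$, and the initial position is $\xi(0)+O(\delta^2)$. By (3),

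$$\Gamma(j+r)=\tfrac12(1-r)^2P_j+(\tfrac12+r-r^2)P_{j+1}+\tfrac12r^2P_{j+2}.$$

Let $\chi(j+r)$ be the same convex combination of $t_j,t_{j+1},t_{j+2}$. The map $\chi$ is continuous and increasing, and its range contains $[0,T]$. In the Taylor expansion of $Y$ about $\chi$, the linear terms cancel. Hence $\|\Gamma-Y\circ\chi\|=O(1)$. Applying $\pi$ proves the lemma. ∎

### A.4 Proof of Theorem 3.3

In the following counts, constants may depend on $\delta$.

There are $O(L^n\ell^{n-2})$ chords of scale $\ell$. This is immediate for bounded $\ell$. For larger $\ell$, the distinguished coordinate of each endpoint is among the first $n$, since the virtual coordinates are bounded. There are then $O(L^n/\ell)$ choices of $P$ and $O(\ell^{n-1})$ choices of $P+U$.

Each chord has $O(1)$ followers. By (2), the next endpoint lies within distance $2$ of the line $P+\mathbb RU$. It also lies on one of $O(1)$ coordinate hyperplanes, each uniformly transverse to that line.

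Each chord has $O(1)$ compatible markers. By (4), such a marker comes from a chord of scale comparable to $\ell$. Its entries then lie within $O(1)$ rounding steps of $P$ and $U$.

Summing over dyadic $\ell=O(K)$, the size of $\Sigma$ is $O(L^n\sum_\ell\ell^{n-2})$. The credit has $O(\ell)$ values, so the size of $\Sigma^+$ is $O(L^n\sum_\ell\ell^{n-1})=O(L^nK^{n-1})$.

Give each transition the curve $\pi\Gamma$, linearly reparametrized to have duration $2^{1/4}(1+C\delta)$ in $\Sigma$ and $1+C\delta$ in $\Sigma^+$. Here $C=C(n)$ is large. Project the traversal of Lemma 3.1 and slow it uniformly by a factor $2^{1/4}(1+O(\delta))$ or $1+O(\delta)$, respectively. The result is a motion, since $\pi U=0$ at both ends. It follows the trace at least as fast as promised, so both models are executable.

Finally, $T\ge\delta^{-4}$ and $\lambda=\delta^{-8}$. Lemma 3.2 thus gives slowdown $2^{1/4}+O(\delta)$ for $\Sigma$ and $1+O(\delta)$ for $\Sigma^+$. Choose $\delta$ small in terms of $\rho$. ∎

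## B Tools for the Lower Bounds

In Appendices B–D, choose units with $a=\lambda=1$. Then $X=[0,L]^n$ and $\bar v=K$. Fix an executable model with slowdown $\rho$ and transition set $E$. Put $\ell_e=1+\operatorname{diam}\gamma_e$.

Constant motions at points more than $2$ apart need different transitions. Hence

$$|E|\gtrsim L^n. \tag{10}$$

For each test motion below, fix a run supplied by the slowdown property and a matching with error at most $2$. We call this a *test run*.

A *location* is a pair $(e,s)$ with $0\le s\le h_e$. If two runs visit the same location, the prefix of one and the suffix of the other form a run. This spliced run is executable too. Since $\psi$ is 1-Lipschitz, a lower bound on the time its motion needs between two locations also bounds the duration of the trace between them.

**Lemma B.1 (Corners).** Let $\xi$ be a motion, let $u,u'$ be unit vectors, and let $r\ge1$. Suppose $\xi(t)$ is within $r$ of $p$, $\xi(t+1)$ is within $r$ of $p+\mathbb R_{\ge0}u$, and $\xi(t-1)$ is within $r$ of $p-\mathbb R_{\ge0}u'$. Then

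$$\|\dot\xi(t)\|\,\|u-u'\|\le12r .$$

**Proof.** Put $v=\dot\xi(t)$. Since $\|\xi(t+1)-\xi(t)-v\|\le1/2$, the vector $v$ is within $3r$ of $\mathbb R_{\ge0}u$. Thus $\big\|v-\|v\|u\big\|\le6r$. The same holds for $u'$. ∎

## C Proof of Theorem 4.1

Let $C_0=C_0(n)$ be large, and fix a scale $k$ with $C_0\rho\le k\le K/C_0$. Consider the parabolas

$$c(z)=x_0+z(1,\beta)+\frac{z^2}{2k^2}\mathbf e_2,\qquad 0\le z\le k^2,$$

where $x_0\in[L/3,2L/3]^n$ and $\beta\in[-1,1]^{n-1}$. Each lies in $X$. Accelerating and then decelerating $z$ at a small constant rate gives a motion along it of duration $\Theta(k)$. Its test run has duration at most $C_1\rho k$, where $C_1=C_1(n)\ge1$.

Put $m=\lceil16C_1\rho\rceil$ and $w=k/m$. The number $w\asymp k/\rho$ is large by the choice of $C_0$. Call a location *ambiguous* if test runs of scale $k$ match it to two points whose unit tangents differ by more than $\Lambda/w$. Here $\Lambda=\Lambda(n)$ is large.

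### Stage I: Ambiguity Is Slow

Suppose a test run visits an ambiguous location. Replace its prefix by that of a test run whose tangent there differs by more than $\Lambda/(2w)$.

The motion executing the spliced run stays in a set of diameter $O(k^2)$, so its speed is $O(k)$. Over distance $O(k)$, each parabola stays within $O(1)$ of its tangent. Lemma B.1 therefore applies with $r=O(1)$. For large $\Lambda$, the speed at the splice is at most $w$.

Cut $[0,k^2]$ into $m^2$ stretches of length $w^2$. Suppose a stretch, other than the last, is matched to an ambiguous location. Reaching the end of the next stretch from that location takes a time $\Delta$ with

$$w\Delta+\Delta^2/2\ge w^2-O(1).$$

Hence $\Delta\ge w/2$. For stretches of equal parity these time intervals do not overlap. There are thus at most $4C_1\rho k/w\le m^2/4$ such stretches. At least half of $[0,k^2]$ is matched only to unambiguous locations.

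### Stage II: Counting

Let $e$ contain an unambiguous location, with position $p$. Regard each parabola whose test run uses $e$ as a graph over the first coordinate, extended to all of $\mathbb R$.

Its value at $p_1$ lies in a fixed ball of radius $O(1)$, and its slope there lies in a fixed ball of radius $O(1/w)$. Two such graphs differ by an affine function that is $O(1)$ over the first-coordinate range of $\gamma_e$. For large $\ell_e$, that range has length $\gtrsim\ell_e$. The slopes therefore lie in a ball of radius $O(1/\max(w,\ell_e))$.

For a fixed first coordinate $x_{0,1}$, the change of variables from the remaining parameters to value and slope preserves volume. If $z$ is matched to a location in $e$, then $x_{0,1}+z$ is within $O(\ell_e)$ of $p_1$. The corresponding triples $(x_0,\beta,z)$ are thus contained in a measurable set of volume

$$O\big(k^2\ell_e/\max(w,\ell_e)^{n-1}\big).$$

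By Stage I and Fubini's theorem, these sets cover volume $\gtrsim k^2L^n$. Hence

$$L^n\lesssim\sum_{e\text{ used at scale }k}\frac{\ell_e}{\max(w,\ell_e)^{n-1}}\le|E|\,w^{2-n}. \tag{11}$$

Taking $k=K/C_0$ proves the first assertion. If no scale is available, then $K/\rho=O(1)$ and (10) suffices.

For $n=2$, sum the first inequality of (11) over dyadic $k$. Suppose $e$ is used at scales $k<k'$. Then two parabolas whose second derivatives differ by at least $3/(4k^2)$ are $O(1)$-close along $\gamma_e$, which forces $\ell_e=O(k)$. Treating the largest scale separately, the total contribution of $e$ is at most

$$1+\sum_{\text{dyadic }k\gtrsim\ell_e}O(\rho\ell_e/k)=O(\rho).$$

For $K$ large in terms of $\rho$, there are $\gtrsim\log K$ scales. For the remaining $K$, use (10). ∎

## D Proof of Theorem 4.2

We first isolate the counting argument.

**Lemma D.1.** Consider a finite layered graph whose edges join consecutive layers and are labelled $0$ or $1$. Assume every vertex is reachable from the first layer. Some vertices, including the whole first layer, are called *resets*. Let layer $i$ contain $w_i$ other vertices. Let $D(v)$ be the least number of zeros on a path from a reset to $v$.

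Divide the steps into consecutive phases, and fix an integer $J\ge1$. There is a word with at most $J$ ones in each phase such that every path reading it from the first layer satisfies

$$D(v)\le\frac1J\sum_iw_i$$

at its vertex $v$ at the end of each phase.

**Proof.** For a word $\omega$, let $f(\omega)$ be the largest value of $D$ at the end of a path from the first layer reading $\omega$. Put $f(\omega)=0$ if there is no such path. Then

$$f(\omega1)\le f(\omega),\qquad f(\omega0)\le f(\omega)+1 .$$

On words ending at layer $i$, the function $f$ takes at most $w_i+1$ values.

Suppose $\omega$ has been chosen up to the start of a phase. For $0\le j\le J$, let $f_i(j)$ be the minimum of $f$ over extensions of $\omega$ to layer $i$ with at most $j$ further ones. This is nonincreasing in $j$. Thus $f_i(j-1)=f_i(j)$ for all but at most $w_i$ indices $j\ge1$. Moreover,

$$f_{i+1}(j)\le\min\{f_i(j)+1,\ f_i(j-1)\}.$$

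So $\sum_{j=1}^Jf_i(j)$ increases by at most $w_i$ in one step. It starts at $Jf(\omega)$. At the end of the phase, its smallest term is therefore at most $f(\omega)+J^{-1}\sum w_i$, with the sum taken over the phase. Choose an extension attaining that term, and continue. ∎

Put $\kappa=2^{-1/4}$. We will use the identity

$$\kappa^{-2}-\kappa^2=\kappa^2. \tag{12}$$

Choose a small $\eta$, with $1/\eta$ an integer, such that

$$\eta\sum_{p=1}^{1/\eta-1}\frac{p}{\kappa p+8}>\rho(1+2\eta). \tag{13}$$

This is possible because the left side tends to $1/\kappa>\rho$ as $\eta\to0$. Next choose $h$ large in terms of $\eta$. Let $S$ be the largest multiple of $4h/\eta$ not exceeding $K/4$. By (10), we may assume that $S$ is large in terms of $\eta$ and $h$. The notation $o(1)$ refers to $S\to\infty$.

### Stage I: Routes with Rare Bumps

Let $s(\theta)=\min(\theta,2S-\theta)$ on $[0,2S]$, and let $z_*(\theta)=\int_0^\theta s$. This is the fastest rest-to-rest motion of length $S^2$.

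Cut $[\eta S,2S-\eta S]$ into *slots* of length $4h$, grouped into *phases* of length $\eta S$. Define a bump $B$ on $[0,4h]$ by $B(0)=B'(0)=0$, with $B''=1$ on $[0,h]\cup[3h,4h]$ and $B''=-1$ on $(h,3h)$. Then $B(4h)=B'(4h)=0$, $|B'|\le h$ and $0\le B\le h^2$.

Put $J=\lfloor\eta^3S/(8h)\rfloor$. A word $\omega$, with one bit per slot, is *sparse* if it has at most $J$ ones per phase. Let $y_\omega$ be a translate of $B$ on each slot labelled $1$, and zero elsewhere.

A *base line* is a pair $(x_0,u)$, with $x_0\in[L/3,2L/3]^n$ and $\|u\|=1$. Fix a unit vector $u^\perp$ normal to each $u$. For sparse $\omega$, the test route is

$$c(\theta)=x_0+z_*(\theta)u+y_\omega(\theta)u^\perp .$$

It lies in $X$. We claim that it carries a motion of duration at most $2S(1+2\eta)$.

The bumps occupy total $\theta$-length at most $\eta^2S$. Let $q(\theta)$ be the smaller of the bump-free lengths of $[0,\theta]$ and $[\theta,2S]$. Then $q$ is 1-Lipschitz and constant on bumps. The ratio $\mu=q/s$ lies in $[1-\eta,1]$, and equals $1$ near both ends.

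Traverse the route with $d\theta/dt=\mu$. The longitudinal velocity is $q$. Off the bumps, the acceleration is $|\mu q'|\le1$. On a bump it is purely lateral, of size

$$|\mu^2y_\omega''+\mu\mu'y_\omega'|\le1+h/(\eta S).$$

The speed is at most $S+h\le K$. A uniform slowdown by $1+o(1)$ proves the claim. Every test run therefore has duration

$$H\le2S\rho(1+2\eta). \tag{14}$$

### Stage II: Bumps Limit the Gain of Speed

Consider a slot $[\theta_{i-1},\theta_i]\subset[\eta S,S]$. Suppose a motion crosses its piece of the route during $[t_{i-1},t_i]$, within Fréchet distance $O(1)$, where this constant is independent of $h$ and $\eta$. Write $z,y$ for its coordinates along $u,u^\perp$, and put $v_i=\dot z(t_i)$. We claim that

$$v_i\ge(\kappa+\eta)\theta_i\quad\Longrightarrow\quad v_i-v_{i-1}\le\begin{cases}4h\kappa,&\text{if the slot has a bump},\\ 5h,&\text{otherwise}.\end{cases} \tag{15}$$

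Put $\beta=v_i/\theta_i$ and $\Delta t=t_i-t_{i-1}$. The range of $z$ during the crossing has length at most $4h\theta_i+O(1)$. Going backward from $t_i$ for time $5h$ would cover at least $5h\kappa\theta_i-O(h^2)$. Since $5\kappa>4$, we get $\Delta t<5h$. This proves the second case. It also gives

$$\dot z=(1+o(1))v_i\ \text{ throughout the crossing},\qquad \Delta t\le(1+o(1))\,4h/\beta .$$

Now suppose the slot has a bump. In its local parameter, consider the windows

$$[0,\sqrt h],\quad[h-\sqrt h,h],\quad[3h,3h+\sqrt h],\quad[4h-\sqrt h,4h].$$

On these, $B'$ equals $0,h,-h,0$, respectively, up to an error $\sqrt h$. The motion crosses each window in time $(1+o(1))\sqrt h/\beta$, and its change in $y$ equals that of $B$ up to $O(1)$.

By the mean value theorem, $\dot y$ takes, in order, the values $0,\beta h,-\beta h,0$, each up to $O(\beta\sqrt h)$. Hence

$$\int_{t_{i-1}}^{t_i}|\ddot y|\,dt\ge4h\beta\,(1-O(h^{-1/2})).$$

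The acceleration bound and Minkowski's inequality give $(\int|\ddot z|)^2+(\int|\ddot y|)^2\le\Delta t^2$. Therefore

$$(v_i-v_{i-1})^2\le16h^2\Big[(1+o(1))\beta^{-2}-(1-O(h^{-1/2}))\beta^2\Big].$$

Since $\beta\ge\kappa+\eta$, identity (12) shows that the bracket is at most $\kappa^2$ when $h$, and then $S$, are large. This proves (15).

### Stage III: A Small Model Confuses Rare and Frequent Bumps

Now call a location *ambiguous* if it is visited by two test runs whose base directions differ by more than $\Lambda/S$. The constant $\Lambda$ depends on $h$ and $\eta$, and is chosen below.

Fix a base line and consider the first half of its routes. For a slot boundary $\theta_i\in[\eta S,S]$, the *crossing location* of a test run is the location at which its trace first reaches the hyperplane $z=z_*(\theta_i)$. A given transition contains at most one crossing location for this base line and boundary, namely the first hit of that hyperplane by its curve.

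Build a layered graph whose vertices are these crossing locations. Its edges are the pieces of test runs between consecutive crossings, labelled by the bit of the slot. The routes are graphs over $z$ with slope $o(1)$. Hence each piece is within Fréchet distance $O(1)$ of its slot of the route, with a constant independent of $h$ and $\eta$.

The resets are the first layer and the ambiguous locations. Each reset has a prefix with the following property: if it is continued by any path in the layered graph and then by a suffix of a test run on this base line, the executing motion has $\dot z\le2\eta S$ at the reset.

- In the first layer, use the prefix of a test run on this base line. The motion starts at rest and has covered a $z$-range of length at most $\eta^2S^2/2+O(1)$. Thus $\dot z\le\eta S+O(1)$.
- At an ambiguous location, use the prefix of a test run whose direction $u'$ satisfies $\|u-u'\|>\Lambda/(2S)$. The prefix lies within $O(h^2)$ of the backward ray in direction $u'$. The continuation lies within $O(h^2)$ of the forward ray in direction $u$. Lemma B.1 gives the bound if $\Lambda$ is a large multiple of $h^2/\eta$.

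Build the corresponding graph for the second half by reversing time and using last crossings. Let $W(x_0,u)$ be the total number of non-reset vertices in both graphs. We claim that

$$W(x_0,u)>\eta SJ/h. \tag{16}$$

Suppose not. Apply Lemma D.1 to each half, and combine the two words into a sparse word $\omega$. Consider its test run at a phase boundary $\theta=p\eta S$, where $1\le p<1/\eta$.

Its crossing location there is reachable from a reset by a path with at most $\eta S/h$ bump-free slots. Concatenate the prefix of that reset, this path, and the suffix of the test run. We obtain a run, and hence an executing motion.

Go backward along the path to the last boundary $\theta_i$ at which $v_i<(\kappa+\eta)\theta_i$, or to the reset if there is none. At that boundary, $v_i\le\kappa\theta_i+2\eta S$. On all later slots of the path, (15) applies. At the phase boundary we therefore have

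$$\dot z\le\kappa p\eta S+2\eta S+5h\cdot\frac{\eta S}h=(\kappa p+7)\eta S .$$

To reach the next phase boundary, the motion must advance by at least $p\eta^2S^2$. If this takes time $\eta S\Delta$, then

$$(\kappa p+7)\Delta+\Delta^2/2\ge p .$$

Since $p/(\kappa p+8)<2$, this implies $\Delta\ge p/(\kappa p+8)$.

This part of the spliced run belongs to the test run of $\omega$. The same lower bound thus holds for the duration of that phase in the test run. The time-reversed argument applies to the second half. Summing over both halves gives

$$H\ge2\eta S\sum_{p=1}^{1/\eta-1}\frac p{\kappa p+8}.$$

This contradicts (13) and (14), and proves (16).

### Stage IV: Counting

Constants may now depend on $\rho$. By (16), $W(x_0,u)\gtrsim S^2$ for every base line.

Fix a transition $e$ and one of the $O(S)$ layers. Consider the base lines for which $e$ contributes a non-reset vertex to that layer.

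Every run using $e$ visits all its locations. Since one of them is unambiguous, the base directions lie in a cap of radius $O(1/S)$. Also, $\gamma_e$ lies within $O(1)$ of each of these lines. The directions therefore lie in at most two caps of radius $O(1/\max(S,\ell_e))$.

For each direction, $x_0+z_*(\theta_i)u$ lies within $O(1)$ of $\gamma_e$. This neighborhood has volume $O(\ell_e)$. The base lines in question are thus contained in a measurable set of measure

$$O\big(\ell_e/\max(S,\ell_e)^{n-1}\big)=O(S^{2-n}).$$

The sum of the indicators of these sets, over all transitions and layers, is at least $W$. Integrating over base lines gives

$$L^nS^2\lesssim|E|\cdot S\cdot S^{2-n}.$$

Since $S\asymp K$, we conclude that $|E|\gtrsim L^nK^{n-1}$. ∎

## E Proof of Theorem 5.1

Return to the units of Section 3, with $\delta$ small in terms of $\varepsilon$. Constants in operation counts may depend on $\delta$ and the number of task vertices.

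### Stage I: Testing Transitions Against the Task

For a curve $\gamma$, let $\mathsf R_c(\gamma)$ be the set of pairs $(i,i')$ such that $\gamma$ takes $\phi_c$ from vertex $i$ to vertex $i'$. Call a relation $A$ an *$r$-estimate* for $\gamma$ if

$$\mathsf R_{3\lambda/4+r}(\gamma)\subset A\subset\mathsf R_{3\lambda/4-r}(\gamma).$$

The composition of $r$-estimates is an $r$-estimate for the concatenated curve. Replacing a curve by one matched to it within $r'$ adds $r'$ to the error. A constant curve has a $0$-estimate computable from $O(1)$ map cubes.

Put $\vartheta=1/\lceil\log_2R\rceil$. A *level-$m$ segment* joins two points of $\vartheta\mathbb Z^n$. In one coordinate, its endpoints are consecutive multiples of $2^m\vartheta$. In every other coordinate, they differ by at most $2^m\vartheta$. For $2^m\vartheta\le4\bar v$, there are $O((R/\vartheta)^n2^{m(n-2)})$ such segments in $[-2,R+2]^n$.

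At level $0$, use the estimate of an endpoint. At higher levels, round the midpoint down and compose the estimates of the two halves, which are segments of the preceding level. Each level adds error $O(\vartheta)$, so the total error is $O(1)$. All the tables together take $L^nK^{n-2}\operatorname{polylog}(2L)$ operations.

Any segment of length at most $2\bar v$ can be split dyadically along its dominant coordinate and then rounded. It is thus within Fréchet distance $O(\vartheta)$ of a chain of $O(\log R)$ tabulated segments. By (2), each curve (3) is within Fréchet distance $O(1)$ of the segment joining its endpoints. We therefore obtain an $O(1)$-estimate for every transition of $\Sigma$ within the stated bound.

Form the product of $\Sigma$ with the task using these estimates. Allow as initial states those whose position is within $1$ of $x_0$. Since $\lambda=\delta^{-8}$ is large, the run of Lemma 3.2 for a motion satisfying $\phi_\lambda$ is accepted. Conversely, every accepted trace satisfies $\phi_{\lambda/2}$, even after translation to start at $x_0$.

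### Stage II: The Time Cost of an Unpaid Block

Let $Y$ be the traversal given by Lemma 3.1, of duration $T_0$. Let $I_j$ be the time intervals of its unpaid blocks, with marker speeds $\sigma_j$. Then $|I_j|\le\sigma_j$, and $\|\dot Y\|\le2\sigma_j$ on $I_j$. We have $\|\ddot Y\|\le2$ everywhere, and $\|\ddot Y\|\le A$ off these intervals, where $1\le A=1+O(\delta)$.

Define

$$\mu_j(t)=1-\tfrac12\big(1+\operatorname{dist}(t,I_j)/\sigma_j\big)^{-1/2},\qquad \mu=\min_j\mu_j,$$

with $\mu=1$ if there are no unpaid blocks. Since $\|\dot Y(t)\|\le2(\sigma_j+\operatorname{dist}(t,I_j))$, differentiation gives $|\mu'|\,\|\dot Y\|\le1-\mu$ almost everywhere.

Traverse $Y$ at rate $\mu$. The new acceleration is $\mu^2\ddot Y+\mu\mu'\dot Y$. On each $I_j$ we have $\mu=1/2$, so its norm is at most $1/2$. Elsewhere its norm is at most $\mu^2A+\mu(1-\mu)\le A$.

We have $\mu\ge1/2$ everywhere, and $\mu\ge1-\delta$ outside a set of measure at most $\delta^{-2}\sum_j\sigma_j$. The new duration is thus at most $T_0/(1-\delta)+\delta^{-2}\sum_j\sigma_j$. Project, and slow uniformly by $1+O(\delta)$. By (8), we obtain a motion along the trace of duration at most

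$$(1+O(\delta))\Big(\sum_{\text{all blocks}}\delta\sigma+\sum_{\text{unpaid blocks}}\delta^{-2}\sigma\Big). \tag{17}$$

### Stage III: The Search

Attach labels (cost, credit) to product states, with the following moves.

- On starting a block, add $\delta\sigma$ to the cost, round the cost up to a multiple of $\delta^2\sigma$, and set the credit to zero.
- On a transition, add its gain to the credit. A closing transition requires (5).
- At any state, one may *buy* infinite credit for the current block by adding $\delta^{-2}\sigma$ to the cost.

A label with no greater cost and no smaller credit dominates another at the same state. All moves preserve domination.

At a given state, all costs are multiples of $\delta^2\sigma$. A label costing more than $\delta^{-2}\sigma$ above the cheapest is dominated by buying credit from the cheapest. Keeping only the best credit for each cost therefore leaves at most $\delta^{-4}+1$ labels per state.

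Process labels with a heap, in lexicographic order of cost and clock. Every move strictly increases this key. Hence the best credit for a given state and cost is known when that label is processed. The search finds a cheapest accepting label using $O(|\Sigma|\log|\Sigma|)$ operations.

The run of Lemma 3.2 needs no purchases. By (8), its complete blocks cost at most $(1+O(\delta))(T+4)$ in total. Its last block has $\sigma=O(\delta^{-3})$, and so costs $O(\delta^{-2})=O(\delta^2T)$. The cheapest accepting label thus costs at most $(1+O(\delta))T$.

Return its run and the list of unpaid blocks. Credit was bought in each of those blocks, so the cost bounds the sum in (17). The formulas in A.2 and Stage II then define a motion of duration at most $(1+O(\delta))T\le(1+\varepsilon)T$. Translate it to start at $x_0$. By Stage I, it satisfies $\phi_{\lambda/2}$. ∎

## F Proof of Theorem 5.2

Put $e=x-\xi$, $\chi=\sqrt{\overline m/\underline m}$ and $\Delta=\overline ma\,(1-(1+\varepsilon)^{-2})$. Choose $r$ so small that

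$$\frac{2\chi r}k\le\frac\lambda2,\qquad 4\chi r\le\frac{\varepsilon\bar v}{1+\varepsilon},\qquad \chi r(4k\overline m+m_1)<\Delta .$$

Initially $e=s=0$. As long as $\|s\|\le2\chi r$, the equation $\dot e=-ke+s$ gives $\|e\|\le2\chi r/k$ and $\|\dot e\|\le4\chi r$. Thus $\|\dot x\|\le\bar v$, and the bounds of Assumption 1 apply. Moreover,

$$M\dot s=\tau+(d-V-G)-M\ddot\xi+kM\dot e .$$

For $W=\tfrac12s^\top Ms$ and $\|s\|\ge r$, we obtain

$$\dot W\le\|s\|\big(-\Delta+k\overline m\|\dot e\|+\tfrac12m_1\|s\|\big)<0 .$$

Hence $W\le\overline mr^2/2$ and $\|s\|\le\chi r$. The value $2\chi r$ is never reached, so the solution exists and the bounds hold for all time. The torque bound is immediate from (7).

Finally, if $\xi$ satisfies $\phi_{\lambda/2}$, then $\|x-\xi\|\le\lambda/2$ implies that $x$ satisfies $\phi$. ∎
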